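# Boundary effects in functional linear prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates in functional linear prediction are stated in terms of an exponent κ, which describes how fast the principal component coefficients of the optimal predictor decay. We compute these coefficients in the classical problem of forecasting a stationary process from a finite window. To first order, discarding all but the first $m$ principal components costs as much as discarding a strip of explicit width at each end of the window. Unless the ends carry no first-order information, it follows that κ = 1 for spectral densities of every polynomial order, and that κ < 1 for stretched exponential ones. In the polynomial case, the squared error of principal component regression is of order $n^{-1/2}$, with an explicit constant. No method based on inner products between curves has a better rate. Regression on a fixed graded basis attains $n^{-1+\epsilon}$.

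*Keywords:* Stationary process; Unbounded linear functional; Principal components; Wiener–Hopf factorization; Convergence rate

## 1. Introduction

Principal components are the standard way to reduce a curve to finitely many predictors. Their success depends on how quickly the correlation between the response and the successive components dies out. In theoretical work this speed is usually assumed. In this paper we derive it for a basic class of problems.

Let $X$ be a zero-mean process with continuous covariance, observed on $\mathcal T=[a,b]$, and put $T=b-a$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. Let $\mathfrak K$ be the covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and orthonormal eigenfunctions $\phi_j$. The scores $U_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$ form an orthonormal basis of $L^2_X$, the closed linear span of $\{X(t),t\in\mathcal T\}$. The best linear predictor of a zero-mean, square integrable response $Y$ is
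$$
\eta=\sum_{j\ge1}f_jU_j,\qquad f_j=\lambda_j^{-1/2}\langle K_{YX},\phi_j\rangle,\qquad K_{YX}(t)=\mathbb E[YX(t)].\tag{1.1}
$$
Given an i.i.d. sample $(X_i,Y_i)$, $1\le i\le n$, functional principal component regression (FPCR) estimates $\eta$ by
$$
\widehat\eta=\sum_{j=1}^m\widehat\lambda_j^{-1}\langle\widehat K_{YX},\widehat\phi_j\rangle\langle X,\widehat\phi_j\rangle,\tag{1.2}
$$
where hats denote uncentered sample versions.

Functional linear regression [3,9] requires a slope function, that is, $\sum f_j^2/\lambda_j<\infty$. Shin and Hsing [17] removed this requirement and so connected the subject with the prediction theory of Kolmogorov, Wiener and Parzen. They assumed $\lambda_j\asymp j^{-\alpha}$, a spacing condition, and
$$
|f_j|\le Cj^{-\kappa}.\tag{1.3}
$$
For $\kappa>\alpha+1$ they showed that the squared error of (1.2) matches their minimax lower bound $n^{-(2\kappa-1)/(2\kappa)}$. For smaller κ their upper bound is slightly larger than $n^{-(2\kappa-1)/(2\alpha+2)}$.

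In the classical problem, however, $X$ is stationary and $Y=X(b+h)$ for some $h>0$. The spectral density then determines the $f_j$, and κ is no longer a free parameter. What is its value?

Consider first the covariance $e^{-|t|}$, for which $\eta=e^{-h}X(b)$. Here $f_j=e^{-h}\lambda_j^{1/2}\phi_j(b)$ and $\lambda_j\asymp j^{-2}$, so κ = 1. One might expect κ to increase with the smoothness of $X$. We show that it does not. Let $V(a,b)=\mathbb E\eta^2$ be the explained variance as a function of the window. For a regular spectral density that decays like $|\xi|^{-\alpha}$, with any $\alpha>1$,
$$
\sum_{j>m}f_j^2=\frac{\alpha T}{\pi^2m}\Big(\frac{\partial V}{\partial b}-\frac{\partial V}{\partial a}+o(1)\Big).\tag{1.4}
$$
If the density decays like $\exp(-|\xi|^\beta)$ with $0<\beta<1$, the order becomes $m^{\beta-1}$, which is worse. We obtain the asymptotics of each individual $f_j$, and use them to prove a lower bound that holds at the given model rather than in the worst case over a class.

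The closest statistical work is that of Kneip and Liebl [12], who use the series (1.1) to reconstruct partially observed curves. They show that a slope function generally fails to exist by considering the boundary case $h=0$. Formula (1.4) concerns $h>0$ and gives the truncation error of their series for stationary curves.

The closest analytic work is that of Chigansky and Kleptsyna [4]; see also [5]. For fractional Brownian motion and related processes, which lie outside our class, they find the boundary values and the averages of the eigenfunctions. Their method treats one kernel at a time and uses its representation as a mixture of exponentials. We need no such representation, and we allow any sufficiently smooth cross covariance. The inner products $\langle K_{YX},\phi_j\rangle=\lambda_j^{1/2}f_j$ are far too small to be read off from a uniform approximation of $\phi_j$ with error $O(1/j)$. To our knowledge, the relation between the $f_j$ and the derivatives of $V$ is new, as are its statistical consequences.

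Section 2 states the result on the coefficients, and Section 3 derives the prediction rates. Section 4 contains a discussion. All proofs are in Section 5.

## 2. The stationary prediction model

### 2.1. Assumptions

Write $\mathcal Fu(\xi)=\int e^{-it\xi}u(t)\,dt$ and $\langle\xi\rangle=1+|\xi|$. Let $X$ be a zero-mean, weakly stationary process on $\mathbb R$ with covariance function $K$ and spectral density $w=\mathcal FK=e^{-q}$. We assume the following.

**(A1)** The function $q$ is even and infinitely differentiable. For some $\beta\in[0,1)$ and $\alpha>0$, with $\alpha>1$ if $\beta=0$,
$$
q'(\xi)\sim\alpha\xi^{\beta-1}\quad(\xi\to\infty),\qquad |q^{(r)}(\xi)|\le C_r\langle\xi\rangle^{\beta-r}\quad(r\ge1).
$$

**(A2)** On a neighborhood of $\mathcal T$, $K_{YX}$ coincides with a real function $k$ such that
$$
\|k\|_{(r)}^2:=\int\langle\xi\rangle^r|\mathcal Fk(\xi)|^2\,w(\xi)^{-1}d\xi<\infty\quad\text{for all }r.
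$$

If $\beta=0$, then $w(\xi)=|\xi|^{-\alpha+o(1)}$, and (A2) simply says that $K_{YX}$ is infinitely differentiable near $\mathcal T$.

Since $w>0$, the $\phi_j$ form a basis of $L^2(\mathcal T)$. We choose each $\phi_j$ to be even or odd about the midpoint of $\mathcal T$, put $s_j=1$ or $s_j=-1$ accordingly, and fix signs so that $\phi_j(b)\ge0$. In $V(a,b)$, the window varies while $Y$ stays fixed.

### 2.2. The coefficients of the optimal predictor

**Theorem 2.1.** *Assume* (A1) *and* (A2).

(i) *$V$ is continuously differentiable near $(a,b)$. With $u_\lambda=(\mathfrak K+\lambda)^{-1}K_{YX}$, the limits*
$$
\gamma_+=\lim_{\lambda\downarrow0}\lambda^{1/2}u_\lambda(b),\qquad\gamma_-=\lim_{\lambda\downarrow0}\lambda^{1/2}u_\lambda(a)
$$
*exist, and $\gamma_+^2=\partial V/\partial b$, $\gamma_-^2=-\partial V/\partial a$.*

(ii) *As $j\to\infty$,*
$$
f_j=\Big(\frac\alpha T\Big)^{1/2}\Big(\frac{T}{\pi j}\Big)^{1-\beta/2}\{\gamma_++s_j\gamma_-+o(1)\}.\tag{2.1}
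$$

(iii) *With $\Gamma=\gamma_+^2+\gamma_-^2$, as $m\to\infty$,*
$$
\sum_{j>m}f_j^2=\{\Gamma+o(1)\}\,\ell_m,\qquad \ell_m=\frac{\alpha}{\pi(1-\beta)}\Big(\frac T{\pi m}\Big)^{1-\beta}.\tag{2.2}
$$

Thus the first $m$ principal components explain the variance $V(a+\ell_m,b-\ell_m)+o(\ell_m)$. The width $\ell_m$ does not depend on the response.

The next result shows that the theorem covers forecasting, and that $\Gamma>0$ whenever the forecast error has a nonzero derivative with respect to the horizon.

**Proposition 2.2.** *Assume* (A1). *Let $Y=X(b+h)$ with $h>0$, and put $\sigma^2(h)=\mathbb E(Y-\eta)^2$. Then* (A2) *holds and*
$$
d\sigma^2/dh=\gamma_+^2-\gamma_-^2 .
$$
*Every interval $(0,h_0)$ contains an interval of horizons on which $\Gamma>0$. If $\beta=0$ and $K$ is real analytic on $(0,\infty)$, then $\Gamma>0$ except at isolated values of $h>0$.*

### 2.3. Examples

**Example 1.** For $K(t)=e^{-|t|}$ we have $\beta=0$, $\alpha=2$ and $\Gamma=2e^{-2h}$. For $K(t)=(1+|t|)e^{-|t|}$ we have $\beta=0$, $\alpha=4$,
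$$
\eta=e^{-h}\{(1+h)X(b)+hX'(b)\},\qquad\Gamma=4h^2e^{-2h}.
$$
In the second case the eigenvalues decay faster, but the predictor involves a derivative at the boundary. The two effects cancel in the exponent.

**Example 2.** The Matérn densities $w(\xi)=c(\theta^2+\xi^2)^{-\alpha/2}$ satisfy (A1) with $\beta=0$ for every $\alpha>1$, and $K$ is analytic on $(0,\infty)$. Hence (1.4) holds with a positive constant at all but isolated horizons.

**Example 3.** Let $w(\xi)=\exp\{-(1+\xi^2)^{\beta/2}\}$ with $0<\beta<1$, so that $\alpha=\beta$. The process is infinitely differentiable, and $\lambda_j$ decays faster than any power of $j$. Yet when $\Gamma>0$, the truncation error is of order $m^{\beta-1}$.

Two consequences of $\Gamma>0$ are worth recording.

1. Condition (1.3) holds with $\kappa=1-\beta/2$ and with no larger exponent. In particular, the case $\kappa>\alpha+1$ of [17] does not occur.
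2. There is no slope function. Indeed $\sum_{j>m}f_j^2/\lambda_j\ge c/(m\lambda_m)$, and $m\lambda_m\to0$.

## 3. The mean squared prediction rate

In this section we add one assumption.

**(A3)** $X$ and $Y$ are jointly Gaussian, and $\varepsilon=Y-\eta$ has variance $\sigma^2>0$.

The curves are fully observed on $\mathcal T$. For a predictor $\widetilde\eta$ evaluated at a new, independent curve $X$, let
$$
\mathcal E(\widetilde\eta)=\mathbb E[(\widetilde\eta-\eta)^2\mid X_i,Y_i,\,1\le i\le n].
$$

**Theorem 3.1.** *Assume* (A1)–(A3). *If $m\to\infty$ and $m/n\to0$, then*
$$
\mathcal E(\widehat\eta)=\Gamma\ell_m+\sigma^2m/n+o_p(\ell_m+m/n).
$$

**Remarks.** (i) If $\Gamma>0$, the best cutoff has order $n^{1/(2-\beta)}$ and gives an error of order $n^{-(1-\beta)/(2-\beta)}$. For $\beta=0$ and $m\sim(\alpha\Gamma Tn)^{1/2}/(\pi\sigma)$,
$$
n^{1/2}\,\mathcal E(\widehat\eta)\longrightarrow\frac{2\sigma}{\pi}(\alpha\Gamma T)^{1/2}\quad\text{in probability.}
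$$

(ii) With κ = 1, the upper bound of [17] is slightly larger than $n^{-1/(2\alpha+2)}$. That bound requires only fourth moments.

Could a different filter, or a better choice of tuning parameter, improve the rate? Call a predictor *invariant* if its value is unchanged when $X,X_1,\dots,X_n$ are all transformed by the same orthogonal operator commuting with $\mathfrak K$. Every method that uses the curves only through their inner products is invariant. This includes FPCR, ridge regression, partial least squares, and kernel or nearest neighbor rules based on the $L^2$ distance, also when tuned by cross-validation. An invariant predictor may be nonlinear and may use the true $\mathfrak K$.

**Theorem 3.2.** *Assume* (A1)–(A3) *and $\Gamma>0$. There is $c>0$ such that, for all large $n$ and every invariant predictor $\widetilde\eta$,*
$$
\mathbb P\big\{\mathcal E(\widetilde\eta)\ge c\,n^{-(1-\beta)/(2-\beta)}\big\}\ge1/8 .
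$$

The obstruction can be avoided by using the location of the endpoints. Divide $\mathcal T$ into $2J$ cells at the points $a+2^{-l}T$ and $b-2^{-l}T$, $1\le l\le J$. Let $\mathcal S_J$ consist of the functions that are polynomials of degree less than $J$ on each cell. Let $\eta^*=\langle u^*,X\rangle$, where $u^*$ minimizes $\sum_i(Y_i-\langle u,X_i\rangle)^2$ over $\mathcal S_J$.

**Theorem 3.3.** *Assume* (A1)–(A3) *with $\beta=0$. If $0<\epsilon<1$ and $J=\lceil n^{\epsilon/2}\rceil$, then $\mathbb E\,\mathcal E(\eta^*)=O(n^{-1+\epsilon})$.*

The predictor $\eta^*$ requires no knowledge of $w$ or α. Its mesh is borrowed from $hp$ finite element methods [8]. The use of orthogonal invariance to prove lower bounds follows Ng [15].

## 4. Conclusions and discussion

(i) For a smooth cross covariance, the leading term of the high-order coefficients depends on the response only through $\gamma_+$ and $\gamma_-$. Their squares are the marginal gains from extending the window at its two ends.

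(ii) In our class of models, a slope function can exist only if both gains vanish. Forecasting therefore typically needs the larger model of Shin and Hsing.

(iii) The slow rate is a property of invariant methods. For $\beta=0$, the prediction problem itself is nearly parametric.

(iv) We have not treated nonstationary processes, spectral densities with zeros or poles, or deterministic processes. When $\Gamma=0$, Theorem 2.1 gives only $f_j=o(j^{\beta/2-1})$.

## 5. Proofs

Positive constants $c,C$ may change between occurrences. Functions on $\mathcal T$ are extended by zero, $D$ is the distributional derivative on $\mathbb R$, and $\langle u,g\rangle$ also denotes the action of a distribution. For a weight $W$, let $W(D)$ be the Fourier multiplier with symbol $W$, and put
$$
(u,v)_W=\frac1{2\pi}\int\mathcal Fu\,\overline{\mathcal Fv}\,W,\qquad\|u\|_W^2=(u,u)_W .
$$
Thus $w(D)u=K*u$ and $\|u\|_w^2=\mathbb E\langle u,X\rangle^2$.

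By (A1), there are $\alpha'>1$ and $\xi_0\ge1$ such that
$$
q'(\xi)\ge c\,\xi^{\beta-1}\quad\text{and}\quad\xi^{\alpha'}w(\xi)\text{ is decreasing},\qquad\xi\ge\xi_0.\tag{5.1}
$$
For large ω we therefore have $w(\xi)>w(\omega)$ exactly when $|\xi|<\omega$. For large $j$, define $\omega_j>0$ by $w(\omega_j)=\lambda_j$.

Fix $\rho\in(0,1-\beta)$. A *cutoff* is a compactly supported function χ with $0\le\chi\le1$ and
$$
|\mathcal F\chi(s)|\le C\exp(-|s|^{1-\rho/2}).
$$
Gevrey functions provide cutoffs that equal one on a given compact interval and are supported in a given neighborhood of it [10, Sections 1.3–1.4].

### 5.1. Proof of Theorem 2.1

We compare the ridge equation, whose symbol is $w+\lambda$, with the eigenvalue equation, whose symbol is $w-\lambda$. In the latter we divide out the two real zeros and factorize the quotient. This device is familiar from Toeplitz and Wiener–Hopf eigenproblems [2,14]. The main point is that both equations lead to the same limits $\gamma_\pm$. The lemmas follow the main argument.

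Call a sequence of even, positive, smooth weights $W$ *admissible* if:

- (W1) $|(\log W)^{(r)}(\xi)|\le C_r\langle\xi\rangle^{-r\rho}$ for all $r\ge1$;
- (W2) $c\,w/\langle\xi\rangle\le W\le C$, and $W\to w$ locally uniformly;
- (W3) for each $W$, there are $d\in\{0,1\}$ and $c_W>0$ such that $g_W:=\frac12\log[c_W^2/\{(1+\xi^2)^dW\}]$ is bounded and square integrable.

The constants in (W1) and (W2) must be uniform along the sequence. By (W3), for each fixed $W$ the norm $\|\cdot\|_W$ is equivalent to that of the Sobolev space $H^{-d}(\mathbb R)$. Let $E_W$ consist of the real elements of this space that are supported in $\mathcal T$. Dilation and mollification show that $C_c^\infty(a,b)$ is dense in $E_W$.

Lemma 5.3 constructs distributions $P_\pm$, depending on $W$ but not on $Y$, such that:

- (P1) $P_\pm$ are supported in $\mathcal T$, and $W(D)P_\pm=0$ on $(a,b)$;
- (P2) $P_+-c_W^{-1}(-D)^d\delta_b$ and $P_--c_W^{-1}D^d\delta_a$ belong to $E_W$;
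- (P3) $W^{1/2}|\mathcal FP_\pm|\le1+e_W$, where $\|e_W\|_{L^2(\mathbb R)}\le C$ uniformly.

Lemma 5.4 proves part (i) and shows that $\langle P_\pm,k\rangle\to\gamma_\pm$ along every admissible sequence.

Now write $\phi,\lambda,\omega$ for $\phi_j,\lambda_j,\omega_j$, and take
$$
W(\xi)=\frac{w(\xi)-w(\omega)}{1-\xi^2/\omega^2}.\tag{5.2}
$$
By Lemma 5.2, these weights are admissible as $j\to\infty$, with $d=1$ and $c_W=\omega\lambda^{1/2}$.

Since $\xi w(\xi)$ is bounded, $K*\phi\in H^1(\mathbb R)$. This function equals $\lambda\phi$ on $\mathcal T$, so
$$
D\phi=\phi'+\phi(a)\delta_a-\phi(b)\delta_b,\qquad\phi'\in L^2(\mathcal T).
$$
We claim that
$$
(D^2+\omega^2)\phi=\omega\lambda^{1/2}\{\phi(b)P_++\phi(a)P_-\}.\tag{5.3}
$$
By (P2), the difference of the two sides belongs to $E_W$. Applying $W(D)$ to the left side gives $\omega^2(K*\phi-\lambda\phi)$, which vanishes on $(a,b)$. By (P1), the difference is therefore $W$-orthogonal to $C_c^\infty(a,b)$. Hence it is zero.

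Apply (5.3) to $k$. We have $\langle\phi,k\rangle=\lambda^{1/2}f_j$ and $|\langle\phi,k''\rangle|\le C\|\phi\|_w\|k\|_{(4)}\le C\lambda^{1/2}$. Since $\phi(a)=s_j\phi(b)$, Lemma 5.4 gives
$$
f_j=\omega^{-1}\phi(b)\{\gamma_++s_j\gamma_-+o(1)\}+O(\omega^{-2}).\tag{5.4}
$$

To find $\phi(b)$, we use a dilation identity of Pohozaev type (cf. [16]). Center $\mathcal T$ at zero, and let μ be the probability measure with density $w|\mathcal F\phi|^2/(2\pi\lambda)$. Integration by parts on $\mathcal T$ gives
$$
\langle tD\phi,K*\phi\rangle=-\tfrac\lambda2\{1+T\phi(b)^2\}.
$$
On the other hand, $\mathcal F(tD\phi)=-(\xi\mathcal F\phi)'$. Parseval's formula and integration by parts in ξ show that the same quantity equals $-\frac\lambda2(1+\int\xi q'\,d\mu)$. Therefore
$$
T\phi(b)^2=\int\xi q'(\xi)\,\mu(d\xi).\tag{5.5}
$$

By (5.3), (P3) and inequality (5.9) below, the density of μ is at most
$$
C\phi(b)^2\,\frac{\omega\,(1+e_W^2)}{(\omega+|\xi|)(\omega-|\xi|)^2}.
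$$
Fix $\epsilon\in(0,1/2)$ and let $B=\{\xi:\,\big||\xi|-\omega\big|>\epsilon\omega\}$. Then
$$
\int_B(\omega+|\xi|)^\beta d\mu\le C_\epsilon\phi(b)^2\omega\int(\omega+|\xi|)^{\beta-3}(1+e_W^2)\,d\xi\le C_\epsilon\,\omega^{\beta-1}\phi(b)^2 .
$$
Outside $B$ we have $|\xi q'(\xi)-\alpha\omega^\beta|\le C\epsilon\omega^\beta$ for large $j$. Thus (5.5) yields
$$
|T\phi(b)^2-\alpha\omega^\beta|\le C\epsilon\omega^\beta+C_\epsilon\,\omega^{\beta-1}\phi(b)^2 .
$$
Since $\beta<1$ and ε is arbitrary,
$$
\phi_j(b)^2\sim\alpha\omega_j^\beta/T.\tag{5.6}
$$

By Lemma 5.5, $\omega_j\sim\pi j/T$, so (5.4) and (5.6) prove (ii). The same lemma gives $\sum_{j\le m}s_j=o(m)$. Summation by parts then gives $\sum_{j>m}s_jj^{\beta-2}=o(m^{\beta-1})$. Squaring (2.1) and summing proves (iii). □

**Lemma 5.1.** *Let $F=\mathcal Fp$ be smooth, nowhere zero and of at most polynomial growth, with $|(\log|F|)'|\le C_0\langle\xi\rangle^{-\rho}$. If the cutoff χ equals one near zero, then for every $N\ge1$,*
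$$
|\mathcal F\{(1-\chi)p\}(\xi)|\le C|F(\xi)|\int\!\!\int_0^1\langle s\rangle^{-N-2}\Big|\frac{F^{(N)}}F(\xi-ts)\Big|\,dt\,ds,\tag{5.7}
$$
*where $C$ depends only on $N,C_0,\rho$ and χ.*

**Proof.** The hypothesis implies
$$
|F(\xi-s)|\le\exp(C\langle s\rangle^{1-\rho})\,|F(\xi)|.\tag{5.8}
$$
In the formula $\mathcal F(\chi p)(\xi)=(2\pi)^{-1}\int\mathcal F\chi(s)F(\xi-s)\,ds$, expand $F$ about ξ to order $N-1$. The constant term contributes $F(\xi)$. The other polynomial terms vanish, because all derivatives of χ vanish at zero. The remainder is at most $|s|^N\int_0^1|F^{(N)}(\xi-ts)|\,dt$. Now use (5.8) and the decay of $\mathcal F\chi$. □

**Lemma 5.2.** *The weights $w+\lambda$ are admissible as $\lambda\downarrow0$, with $d=0$ and $c_W=\lambda^{1/2}$. The weights* (5.2) *are admissible as $\omega\to\infty$, with $d=1$ and $c_W=\omega\, w(\omega)^{1/2}$, and they satisfy*
$$
w/W\le C(1+|\xi|/\omega).\tag{5.9}
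$$

**Proof.** By (A1), $|q^{(r)}|\le C_r\langle\xi\rangle^{-r\rho}$. By the chain rule, $L\circ q$ satisfies bounds of the same form whenever all derivatives of $L$ of positive order are bounded. This applies to $L(y)=\log(e^{-y}+\lambda)$, uniformly in λ, and gives (W1) for $w+\lambda$. Conditions (W2) and (W3) are immediate for these weights.

The weights (5.2) converge to $w$, together with all derivatives, uniformly on $[-\xi_0,\xi_0]$. By evenness it remains to consider $\xi\ge\xi_0$. There
$$
\log W=\text{const}+L\{q(\xi)-q(\omega)\}+\log Q(\xi)-\log(\xi+\omega),
$$
where
$$
L(y)=\log\int_0^1e^{-ty}dt,\qquad Q(\xi)=\int_0^1q'\{t\xi+(1-t)\omega\}\,dt.
$$
The derivatives of $L$ are, up to sign, cumulants of distributions on $[0,1]$, so each is bounded. At $y=t\xi+(1-t)\omega\ge\max(\xi_0,t\xi)$, (A1) and (5.1) give $t^r|q^{(r+1)}(y)|\le C_r\xi^{-r}q'(y)$. Hence $|Q^{(r)}|\le C_r\xi^{-r}Q$, and (W1) follows.

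Put $x=\xi/\omega$. By (5.1), $w(\omega)/w(\xi)$ is at most $x$ when $x<1$ and at least $x$ when $x>1$. Thus $W/w\ge1/(1+x)$, which proves (5.9). Also $W\le4w/3$ for $x\le1/2$, and $W\le\omega\sup_{s\ge\omega/2}|w'(s)|\le C$ otherwise. This proves (W2).

Finally, for fixed ω we have $(1+\xi^2)W/c_W^2=1+O(w(\xi)+\xi^{-2})$ at infinity, which gives (W3). □

**Lemma 5.3.** *For every admissible sequence there are real distributions $P_\pm$ satisfying* (P1)–(P3).

**Proof.** Write the Hilbert transform as
$$
\mathsf Hg(\xi)=\frac1\pi\int_0^\infty\frac{g(\xi-s)-g(\xi+s)}{s}\,ds .
$$
Take $g=-\frac12\log W$. By evenness and (W1), the integrand and each of its ξ-derivatives are $O(\langle s\rangle^{-1-\rho})$, uniformly in $W$ and locally uniformly in ξ. Hence $\mathsf H$ commutes with differentiation here. Put
$$
F=\exp(g+i\mathsf Hg),\qquad\text{so that }|F|=W^{-1/2}.
$$
By dominated convergence, $F$ converges pointwise along the sequence to a limit that depends only on $w$.

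The Hilbert transform of $\frac12\log(1+\xi^2)$ is $-\arctan\xi$, so
$$
F=c_W^{-1}(1-i\xi)^de^G,\qquad G=g_W+i\mathsf Hg_W.
$$
The function $G$ belongs to the Hardy space $H^2$ of the upper half-plane and has bounded real part. Hence $e^{\pm G}-1$ also belong to that space. By the Paley–Wiener theorem, $F=\mathcal Fp$ with
$$
p=c_W^{-1}(1-D)^d(\delta_0+v),\qquad v\in L^2(-\infty,0).\tag{5.10}
$$
The distribution $p$ is real because $F(-\xi)=\overline{F(\xi)}$. Similarly, $WF=c_W(1+i\xi)^{-d}\,\overline{e^{-G}}$ is the transform of a distribution supported in $[0,\infty)$. Thus $W(D)p=0$ on $(-\infty,0)$.

Choose $N$ with $2N\rho>1$. By (W1), $g^{(r)}$ is uniformly bounded in $L^{2N/r}(\mathbb R)$ for $1\le r\le N$. By M. Riesz's theorem, so is $\mathsf Hg^{(r)}$. The ratio $F^{(N)}/F$ is a sum of products of derivatives of $g+i\mathsf Hg$ whose orders add up to $N$. Hölder's inequality gives $\|F^{(N)}/F\|_{L^2(\mathbb R)}\le C$.

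Fix a cutoff χ that equals one near zero and is supported in $(-T/2,T/2)$. Put $p_+(t)=p(t-b)$ and $p_-(t)=p(a-t)$, define $\chi_\pm$ in the same way, and let $R_\pm=(1-\chi_\pm)p_\pm$. By (5.7) and Minkowski's inequality,
$$
\|R_\pm\|_W\le C.\tag{5.11}
$$
Let $y_\pm$ be the $W$-orthogonal projection of $R_\pm$ on $E_W$, and set
$$
P_\pm=\chi_\pm p_\pm+y_\pm=p_\pm-(R_\pm-y_\pm).
$$
The first expression shows that $P_\pm$ is supported in $\mathcal T$. The second gives the rest of (P1). Together with (5.10) and (5.11), it also gives (P2) and (P3). □

**Lemma 5.4.** *Part* (i) *of Theorem 2.1 holds, and $\langle P_\pm,k\rangle\to\gamma_\pm$ along every admissible sequence.*

**Proof.** *Step 1: a uniform bound.* Define $u_W\in E_W$ by $(v,u_W)_W=\langle v,k\rangle$ for all $v\in E_W$, and put $V_W=\|u_W\|_W^2$. By (W2), $V_W\le C\|k\|_{(1)}^2$. The construction of $P_\pm$ gives
$$
\langle P_\pm,k\rangle=\frac1{2\pi}\int\mathcal Fp_\pm\,\overline{\mathcal F(\chi_\pm k)}+(R_\pm,u_W)_W.\tag{5.12}
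$$
The integrand is bounded by $C(\langle\xi\rangle/w)^{1/2}(|\mathcal F\chi|*|\mathcal Fk|)$. By (5.8) applied to $w^{-1/2}$, which holds without any growth condition, this bound has integral at most $C\int(\langle\xi\rangle/w)^{1/2}|\mathcal Fk|\le C\|k\|_{(3)}$. Hence
$$
|\langle P_\pm,k\rangle|\le C\|k\|_{(3)}.\tag{5.13}
$$
This holds for any smooth $k$ with finite right side, uniformly in $W$ and in windows near $\mathcal T$.

*Step 2: the ridge weights.* Let $W=w+\lambda$. Then $u_W=u_\lambda$, which is continuous on $\mathcal T$. By (P1) and (P2), $P_+=\lambda^{-1/2}\delta_b+v$, where $v\in L^2(\mathcal T)$ and $K*P_++\lambda v=0$ on $(a,b)$. Since $k=K*u_\lambda+\lambda u_\lambda$ on $\mathcal T$, we obtain the first of the identities
$$
\langle P_+,k\rangle=\lambda^{1/2}u_\lambda(b),\qquad\langle P_-,k\rangle=\lambda^{1/2}u_\lambda(a).\tag{5.14}
$$
The second follows in the same way.

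Next differentiate the Fredholm equation with respect to its endpoint, as in the Krein–Bellman formula [1]. Its kernel and right side are continuous, and we get $(\mathfrak K+\lambda)\partial_bu_\lambda=-u_\lambda(b)K(\cdot-b)$. Hence $V_\lambda=\langle k,u_\lambda\rangle$ satisfies
$$
\partial_bV_\lambda=u_\lambda(b)\{k(b)-K*u_\lambda(b)\}=\lambda u_\lambda(b)^2,\qquad\partial_aV_\lambda=-\lambda u_\lambda(a)^2.\tag{5.15}
$$
These derivatives are uniformly bounded by (5.13) and (5.14). Moreover $V_\lambda=\sum f_j^2\lambda_j/(\lambda_j+\lambda)\to V$. Thus $V$ is Lipschitz near $(a,b)$.

*Step 3: convergence.* Consider any admissible sequence. Let ψ be a smooth, even probability density supported in $[-\epsilon,\epsilon]$, and put $v=\psi*u_W$. Since $|\mathcal F\psi(\xi)-1|\le\epsilon|\xi|$, we have $|\langle v,k\rangle-V_W|\le C\epsilon$. By (W2) and the decay of $\mathcal F\psi$, we have $\sup|\mathcal F\psi|^2w/W\le1+o(1)$. Therefore, for small fixed ε,
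$$
V(a-\epsilon,b+\epsilon)\ge2\langle v,k\rangle-\|v\|_w^2\ge V_W-C\epsilon-o(1).
$$
The continuity of $V$ now gives $\limsup V_W\le V$. For any fixed $v\in C_c^\infty(a,b)$, it follows that
$$
\limsup\|u_W-v\|_W^2\le V-2\langle v,k\rangle+\|v\|_w^2=\mathbb E(\eta-\langle v,X\rangle)^2 .
$$
The right side can be made arbitrarily small. Hence $W^{1/2}\mathcal Fu_W$ converges in $L^2(d\xi/2\pi)$ to the image of η under the isometry $\langle v,X\rangle\mapsto w^{1/2}\mathcal Fv$.

The functions $W^{1/2}\mathcal FR_\pm$ are bounded in $L^2(\mathbb R)$ by (5.11). They converge pointwise, by the convergence of $F$, the convolution formula in Lemma 5.1 and (5.8). Hence they converge weakly, and the second term of (5.12) converges. The first term converges by dominated convergence. Neither limit depends on the admissible sequence. By (5.14), the sum of the limits is $\gamma_\pm$.

*Step 4: differentiability.* For nested windows, the squared distance between the two optimal predictors is the difference of the values of $V$. Thus η depends continuously on $(a,b)$. The limits of $\mathcal Fp_\pm$ and $W^{1/2}\mathcal FR_\pm$ depend on the window only through the factors $e^{-ib\xi}$ and $e^{-ia\xi}$. The limit of (5.12), with the dominating function of Step 1, therefore shows that $\gamma_\pm$ are continuous in $(a,b)$. Integrate (5.15) and let $\lambda\downarrow0$, using bounded convergence. This gives $\partial_bV=\gamma_+^2$ and $\partial_aV=-\gamma_-^2$. □

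The first assertion of the next lemma goes back to Widom [19]. We include a proof because we need the two parities separately.

**Lemma 5.5.** *We have $\omega_j\sim\pi j/T$ and $\sum_{j\le m}s_j=o(m)$.*

**Proof.** Center $\mathcal T$ at zero. Let $N_\pm(\omega)$ count the $j$ with $s_j=\pm1$ and $\lambda_j>w(\omega)$. It suffices to show that $N_\pm(\omega)\sim T\omega/(2\pi)$.

Fix a small $\epsilon>0$ and $T'>T$. Put $x_l=2\pi l/T'$, and take a cutoff χ that equals one on $\mathcal T$ and is supported in $(-T'/2,T'/2)$. Let $u\in L^2(\mathcal T)$ have norm one and satisfy $\mathcal Fu(x_l)=0$ whenever $|x_l|\le\omega$. Within either parity, this imposes at most $T'\omega/(2\pi)+1$ linear conditions.

Expanding $u$ in a Fourier series of period $T'$ and multiplying by χ gives
$$
\mathcal Fu(\xi)=\sum_{|x_l|>\omega}c_l\,\mathcal F\chi(\xi-x_l),\qquad\sum|c_l|^2=1/T'.
$$
For $|\xi|\le(1-\epsilon)\omega$, it follows that $|\mathcal Fu(\xi)|^2\le C\exp\{-(\epsilon\omega)^{1-\rho/2}\}=o(w(\omega))$. By (5.1), for large ω,
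$$
\|u\|_w^2\le w\{(1-\epsilon)\omega\}+o(w(\omega))\le w\{(1-2\epsilon)\omega\}.
$$
The min–max principle gives $N_\pm\{(1-2\epsilon)\omega\}\le T'\omega/(2\pi)+1$.

For the lower bound, let $S$ be the operator on $L^2(\mathcal T)$ with kernel $\sin\{\omega(s-t)\}/\{\pi(s-t)\}$. Then $0\le S\le I$, $\operatorname{tr}S=T\omega/\pi$ and $\operatorname{tr}S^2\sim T\omega/\pi$. The number of eigenvalues of $S$ above $1-\epsilon$ is at least
$$
\operatorname{tr}S-\epsilon^{-1}\operatorname{tr}(S-S^2)\sim T\omega/\pi.
$$
Also $\mathfrak K\ge w(\omega)S$, and $(1-\epsilon)w(\omega)\ge w\{\omega/(1-\epsilon)\}$ by (5.1). Thus $(N_++N_-)\{\omega/(1-\epsilon)\}\ge\{1-o(1)\}T\omega/\pi$. Let $\epsilon\downarrow0$ and $T'\downarrow T$. □

### 5.2. Proof of Proposition 2.2

Apply (5.7) with $F=w$ and with χ supported in $(-h/2,h/2)$. Since $|w^{(N)}/w|\le C_N\langle\xi\rangle^{-N\rho}$,
$$
|\mathcal F\{(1-\chi)K\}|\le C_N\,w\,\langle\xi\rangle^{-N\rho}\quad\text{for all }N.
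$$
So (A2) holds with $k(t)=\{(1-\chi)K\}(t-b-h)$.

By stationarity, increasing $h$ has the same effect as shifting the window to the left. Hence $d\sigma^2/dh=\partial_aV+\partial_bV=\gamma_+^2-\gamma_-^2$, and this derivative is continuous.

We have $\sigma^2(0+)=0$. Since $\int|\log w|/(1+\xi^2)<\infty$, Krein's criterion (see [7]) shows that the forecast error is positive at every positive horizon, even when the whole past is observed. Thus $d\sigma^2/dh>0$, and hence $\gamma_+\ne0$, on a subinterval of every $(0,h_0)$.

For the last assertion, fix $h_1>0$. Let ψ be smooth, equal to one near $\mathcal T$, and supported sufficiently close to $\mathcal T$. For complex $h$ near $h_1$, put $k_h(t)=\psi(t)K(b+h-t)$. The functions $h\mapsto\langle P_+,k_h\rangle$ are holomorphic. They are uniformly bounded by (5.13), because $1/w$ grows polynomially when $\beta=0$. They converge to $\gamma_+(h)$ for real $h$. By Vitali's theorem, $\gamma_+$ is real analytic on $(0,\infty)$. It is not identically zero, so its zeros are isolated. □

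### 5.3. Proof of Theorem 3.1

We use a change of norm, as in [11]. Write $\tau=\lambda_m$ and $\mathfrak K_\tau=\mathfrak K+\tau$. Theorem 2.1, Lemma 5.5 and (5.1) give
$$
f_j^2\le Cj^{\beta-2},\qquad\lambda_l/\lambda_j\le C(j/l)^{\alpha'}\quad(l\ge j).\tag{5.16}
$$
In particular, $\operatorname{tr}(\mathfrak K\mathfrak K_\tau^{-1})\le Cm$.

For a Gaussian covariance operator $S$ of norm at most one, [13] gives $\mathbb E\|\widehat S-S\|_{\rm op}\le C\{(\operatorname{tr}S/n)^{1/2}+\operatorname{tr}S/n\}$. Applied to $\mathfrak K_\tau^{-1/2}X$, this yields
$$
(1-\epsilon_n)\mathfrak K_\tau\le\widehat{\mathfrak K}+\tau\le(1+\epsilon_n)\mathfrak K_\tau,\qquad\epsilon_n=o_p(1).\tag{5.17}
$$
It follows that $\widehat\lambda_m/\tau\to1$ in probability and that $\|\tau(\widehat{\mathfrak K}+\tau)^{-1}-\tau\mathfrak K_\tau^{-1}\|_{\rm op}=o_p(1)$. It also follows that the Gram matrix in $L^2_X$ of the variables $Z_j=\widehat\lambda_j^{-1/2}\langle\widehat\phi_j,X\rangle$, $j\le m$, is $I+o_p(1)$ in operator norm.

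Fix $\theta\in(0,1/2)$. Let $\widehat\Pi$ project on $\widehat\phi_1,\dots,\widehat\phi_m$. Let $\Pi_1$ and $\Pi_2$ project on the $\phi_j$ with $j\le(1-\theta)m$ and $j\ge(1+\theta)m$, respectively. By (5.1) and Lemma 5.5, for large $m$ the corresponding eigenvalues are at least $(1+\theta/2)\tau$ and at most $(1-\theta/2)\tau$.

The Davis–Kahan inequality [6] states that spectral projections of self-adjoint operators $A$ and $B$, on half-lines separated by a gap $g$, have a product of norm at most $\|A-B\|_{\rm op}/g$. Applied to the two resolvents above, it gives
$$
\|(I-\widehat\Pi)\Pi_1\|_{\rm op}+\|\widehat\Pi\,\Pi_2\|_{\rm op}=o_p(1).\tag{5.18}
$$

Write $Y=\eta_1+\eta_2+\varepsilon$, where $\eta_1=\sum_{j\le m}f_jU_j=\langle v,X\rangle$. Since (1.2) is linear in the responses, $\widehat\eta=\widehat\eta_1+\widehat\eta_2+\widehat\varepsilon$ accordingly. The inequalities below hold with probability tending to one.

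First, $\widehat\eta_1=\langle\widehat\Pi v,X\rangle$, so (5.17) gives
$$
\|\widehat\eta_1-\eta_1\|_{L^2_X}^2\le3\tau\|(I-\widehat\Pi)v\|^2.
$$
By (5.16), $\tau\|v\|^2\le C\ell_m$ and $\tau\|(I-\Pi_1)v\|^2\le C\theta\ell_m$. Since θ is arbitrary, (5.18) shows that this error is $o_p(\ell_m)$.

Second, let $g=\mathbb E(\eta_2X)=\sum_{j>m}\lambda_j^{1/2}f_j\phi_j$, and let $\widehat g$ be its sample version. By (5.17),
$$
\|\widehat\eta_2\|_{L^2_X}^2\le C\|\mathfrak K_\tau^{-1/2}(\widehat g-g)\|^2+C\tau^{-1}\|\widehat\Pi g\|^2 .
$$
By the Gaussian fourth moment formula, the first term has mean at most $C\ell_mm/n$. Moreover, $\|g\|^2\le C\tau\ell_m$ and $\|(I-\Pi_2)g\|^2\le C\theta\tau\ell_m$. By (5.18), the second term is also $o_p(\ell_m)$.

Finally, $\widehat\varepsilon=\sigma n^{-1/2}\sum_{j\le m}z_jZ_j$, where the $z_j$ are independent standard normal variables given the $X_i$. Its squared norm is $\{1+o_p(1)\}\sigma^2m/n$. Its inner product with $\eta_2$ is $O_p\{(\ell_m/n)^{1/2}\}=o_p(\ell_m+m/n)$. Thus
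$$
\mathcal E(\widehat\eta)=\|\eta_2\|_{L^2_X}^2+\sigma^2m/n+o_p(\ell_m+m/n),
$$
and (2.2) completes the proof. □

### 5.4. Proof of Theorem 3.2

For a sign sequence $\theta=(\theta_j)$, define $O_\theta\phi_j=\theta_j\phi_j$. The pair $(O_\theta X,Y)$ follows the Gaussian model with the same $\mathfrak K$ and σ and with coefficients $\theta_jf_j$. By invariance, the loss of $\widetilde\eta$ has the same distribution in all these models. We may therefore take the $\theta_j$ to be independent random signs and argue as in Assouad's lemma.

By (2.1), we can choose $M=\lceil Cn^{1/(2-\beta)}\rceil$ such that $nf_j^2\le\sigma^2/4$ for all $j>M$. By (2.2), for large $n$,
$$
B:=\sum_{j>M}f_j^2\ge c\,n^{-(1-\beta)/(2-\beta)}.
$$

Let $\widetilde f_j$ be the conditional expectation of $\widetilde\eta U_j$ given the sample, or zero if the loss is infinite. As a function of the sample, it does not depend on θ. By Bessel's inequality, the loss is at least
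$$
L=\sum_{j>M}\min\{(\widetilde f_j-\theta_jf_j)^2,f_j^2\},\qquad 0\le L\le B.
$$

Two sample distributions that differ only in $\theta_j$ have Kullback–Leibler divergence $2nf_j^2/\sigma^2$. For $j>M$, Pinsker's inequality bounds their total variation distance by $1/2$. For any value of $\widetilde f_j$, the $j$th summand of $L$ equals $f_j^2$ for at least one of the two signs. Its expectation is therefore at least $f_j^2/4$. Hence $\mathbb EL\ge B/4$, which implies $\mathbb P(L\ge B/8)\ge1/8$. □

### 5.5. Proof of Theorem 3.3

We first show that
$$
\Delta_J:=\inf_{u\in\mathcal S_J}\mathbb E(\eta-\langle u,X\rangle)^2
$$
decays faster than any power of $J$. Let $0<\lambda\le1$. Since $f_j^2\le Cj^{-2}$ and $\lambda_j\ge cj^{-2\alpha}$,
$$
\mathbb E(\eta-\langle u_\lambda,X\rangle)^2=\sum_j\frac{f_j^2\lambda^2}{(\lambda_j+\lambda)^2}\le\sum_jf_j^2\Big(\frac\lambda{\lambda_j}\Big)^{1/(4\alpha)}\le C\lambda^{1/(4\alpha)}.\tag{5.19}
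$$

The equation for $u_\lambda$ gives $\|u_\lambda\|\le C/\lambda$ and $\sup|u_\lambda|\le C/\lambda^2$. The function $g=K*u_\lambda+\lambda u_\lambda-k$ vanishes on $(a,b)$, and $\|g\|_{L^2(\mathbb R)}\le C/\lambda$. With $M=1/(w+\lambda)$ we have
$$
u_\lambda=M(D)k+M(D)g,\qquad|M^{(r)}(\xi)|\le C_r\lambda^{-1}\langle\xi\rangle^{-r}\quad(r\ge0).
$$
A multiplier with these bounds has a kernel that is smooth away from zero, with $r$th derivative at most $C_r\lambda^{-1}|t|^{-r-1}$ [18, Chapter VI, Section 4.4]. By (A2), the $r$th derivative of $M(D)k$ is bounded by $C_r/\lambda$. The Cauchy–Schwarz inequality now gives
$$
|u_\lambda^{(r)}(t)|\le C_r\lambda^{-2}\min(t-a,b-t)^{-r-1/2},\qquad a<t<b.
$$

Each interior cell is no longer than its distance from the endpoints. For $J>r$, Jackson's theorem gives a polynomial of degree less than $J$ on a cell $I$ with uniform error at most $C_r(|I|/J)^r\sup_I|u_\lambda^{(r)}|$. The squared $L^2$ error on each interior cell is thus at most $C_r\lambda^{-4}J^{-2r}$. On the two end cells we approximate by zero, at a cost of at most $C\lambda^{-4}2^{-J}$.

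Since $\mathfrak K$ is bounded, taking $\lambda=J^{-r/4}$ and using (5.19) gives
$$
\Delta_J\le C_r\big(J^{-r/(16\alpha)}+J^{1-r}+J^r2^{-J}\big).
$$
As $r$ is arbitrary, the claim follows. In particular, $\Delta_J=O(1/n)$ for $J=\lceil n^{\epsilon/2}\rceil$.

The predictor $\eta^*$ is a least squares fit on $2J^2$ linearly independent Gaussian covariates. The population residual is independent of them and has variance $\sigma^2+\Delta_J$. The formula for the mean of an inverse Wishart matrix gives, for large $n$,
$$
\mathbb E\,\mathcal E(\eta^*)=\Delta_J+(\sigma^2+\Delta_J)\frac{2J^2}{n-2J^2-1}=O(n^{-1+\epsilon}).\qquad\square
$$
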